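# A Short Proof of the Sharp Bounds for Treatment Effect Generalization under Outcome Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect measured in a randomized trial need not carry over to a target population, even after adjustment for covariates. Asiaee, Pal, Beck and Huling (2026) let the likelihood ratio between the conditional outcome laws of the two populations range over $[\Lambda^{-1},\Lambda]$, and they determine the identified set of the target average treatment effect. We give a short, self-contained proof of their theorem. Under the model, each target distribution function lies between two known piecewise linear transforms of the trial distribution function. The slopes of these transforms are $\Lambda^{-1}$ and $\Lambda$, so the two envelopes satisfy the model themselves, and the theorem follows by taking means. The proof uses no compactness, duality, quantiles, thresholds or measurable selection, and it has no separate case for atoms. The threshold form of the optimizers and the greedy algorithm are recovered as consequences.

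**Keywords:** Generalizability; Sensitivity analysis; Partial identification; Stochastic dominance

## 1. Introduction

Randomization identifies a treatment effect for the people who enter a trial, whereas decisions usually concern some other population. When that population supplies covariates but no outcomes, the usual remedy is to reweight the trial, assuming that potential outcomes have the same conditional law in both groups (Cole and Stuart, 2010; Degtiar and Rose, 2023). The data cannot check this assumption.

Asiaee et al. (2026) relax it by allowing the two conditional laws to differ by a likelihood ratio between $\Lambda^{-1}$ and $\Lambda$. Their main result, Theorem 4, says that the possible values of the target average treatment effect (ATE) fill a closed interval. Its endpoints are obtained by optimizing each arm's mean at each covariate value and then averaging.

The work in proving such a result lies in attainment. Existing arguments find the worst-case likelihood ratio, which jumps at a conditional quantile. One must then choose its value on a possible atom at that quantile, check that this value is allowed, and do all of this measurably in the covariates.

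Our proof never computes that ratio. The contributions are these.

- **A proof without thresholds.** Attainment follows from the slopes of the function that expresses the bound. The complete proof occupies Appendices A.1 and A.2. It treats discrete, continuous and mixed outcomes together, and it reaches both endpoints and all interior values with one formula.
- **The structural results as by-products.** The threshold lemma on which the original proof rests, and the optimality of the greedy algorithm, each follow in a few lines.
- **A caution about estimation.** The same formula shows that the pooled estimator of Asiaee et al. can converge to an interval strictly wider than the sharp one. This does not affect their identification theorem.

## 2. Related work

**Outcome shift in trial generalization.** The model and the theorem are due to Asiaee et al. (2026). Their proof obtains conditional optimizers by weak-$\star$ compactness, identifies them by extreme-point and exchange arguments, and then mixes them. We keep the final mixing step.

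**Quantile solutions in sensitivity analysis.** The same conditional problem arises in the marginal sensitivity model of Tan (2006). Dorn and Guo (2023) solve it with a quantile cutoff, and Dorn, Guo and Kallus (2025) express its value through conditional value at risk. Dorn and Yap (2023) treat more general limits on the ratio. In its most economical form, this is the argument of the Neyman–Pearson lemma. It gives the shortest earlier proof we know, and Section 6 compares the two.

**Bounds on distribution functions.** The envelopes we use are known. Bounds of this kind appear in Masten and Poirier (2018), Frauen et al. (2023), and Masten, Poirier and Ren (2025, Lemma 2 and Theorem 1), the last of whom also attain convex combinations of the envelopes. Closest is Wang (2026, Lemmas 3–5 and 8), who states exactly our two envelopes for the outcome-shift model and shows that they are attained. These papers attain the envelopes through threshold tilts or switching propensity scores. We claim no novelty for the statement of Lemma 3 below. Our point is that those constructions can be omitted.

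**Distortions and trimming.** Composing a distribution function with an increasing map of $[0,1]$ is a classical device (Yaari, 1987; Denneberg, 1994). Álvarez-Esteban et al. (2008) use maps of bounded slope to parametrize the trimmings of a law, which are defined by a one-sided density bound. Our attainment step applies the two-sided form of that idea at each covariate value.

## 3. Problem Formulation and Notation

We use the setting of Asiaee et al. (2026). Superscripts $r$ and $o$ refer to the trial and the target. A unit has covariates $X\in\mathcal X\subset\mathbb R^p$, treatment $A\in\{-1,+1\}$ and real potential outcomes $Y(\pm1)$. The data determine the trial law of $(X,A,Y)$ and the target covariate law $P^o_X$. The estimands are $\mu_a^o=\mathbb E^o[Y(a)]$ and $\tau^o=\mu^o_{+1}-\mu^o_{-1}$. As in that paper, the weight $dP^o_X/dP^r_X$ is assumed to exist, so whatever holds for $P^r_X$-almost every $x$ also holds for $P^o_X$-almost every $x$.

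**Assumption 1 (Internal validity).** In the trial, $Y=Y(A)$, the pair $(Y(+1),Y(-1))$ is independent of $A$ given $X$, and $P^r(A=a\mid X)\ge\eta$ almost surely for both arms and some $\eta>0$.

Let $F_{a,x}(t)=P^r(Y\le t\mid A=a,X=x)$ be a regular conditional distribution function (CDF). It is measurable in $x$ and right-continuous in $t$, hence jointly measurable. Under Assumption 1 it is also the trial CDF of $Y(a)$ given $X=x$. When $|Y|\le C$, we choose a version concentrated on $[-C,C]$ for every $x$.

We write $dG$ for the measure with CDF $G$ and $m(G)$ for its mean. For a law on $[-C,C]$, integrating the identity $y=C-\int_{-C}^C\mathbf 1\{y\le t\}\,dt$ gives

$$
m(G)=C-\int_{-C}^{C}G(t)\,dt. \tag{1}
$$

Thus $m$ is affine, and a smaller CDF has a larger mean.

## 4. Outcome-Shift Sensitivity Model

### 4.1 The sensitivity model

**Definition 2 (Asiaee et al., 2026).** For $\Lambda\ge1$, let $\mathcal R_a(\Lambda)$ be the set of measurable functions $r_a(x,y)$ with values in $[\Lambda^{-1},\Lambda]$ such that $\int r_a(x,y)\,dF_{a,x}(y)=1$ for $P^r_X$-almost every $x$. The pair $(P^r,P^o)$ satisfies the *outcome-shift model* if, for each $a$, the target law of $Y(a)$ given $X=x$ is $r_a(x,\cdot)\,dF_{a,x}$ for some $r_a\in\mathcal R_a(\Lambda)$.

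Put $\mu^o_a(r_a)=\mathbb E^o\big[\int y\,r_a(X,y)\,dF_{a,X}(y)\big]$. The identified sets are

$$
\mathcal M_a(\Lambda)=\{\mu_a^o(r_a):r_a\in\mathcal R_a(\Lambda)\},\qquad
\mathcal T(\Lambda)=\{u-v: u\in\mathcal M_{+1}(\Lambda),\ v\in\mathcal M_{-1}(\Lambda)\}.
$$

Call a CDF $G$ *admissible for* a CDF $F$ if

$$
\Lambda^{-1}\,dF\le dG\le\Lambda\,dF \quad\text{as measures.} \tag{2}
$$

This is the model's constraint at a single covariate value. Indeed, by the Radon–Nikodym theorem, two probability measures satisfy $\Lambda^{-1}\nu\le\nu'\le\Lambda\nu$ exactly when $\nu'$ has a measurable density with respect to $\nu$ taking values in $[\Lambda^{-1},\Lambda]$. The conditional bounds of Asiaee et al. are therefore

$$
\mu_a^{o,-}(x;\Lambda)=\inf_G m(G),\qquad \mu_a^{o,+}(x;\Lambda)=\sup_G m(G),
$$

where $G$ ranges over the CDFs admissible for $F_{a,x}$.

### 4.2 Sharp identification bounds

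For $u,\theta\in[0,1]$, define

$$
g_0(u)=\min\Big\{\Lambda u,\ 1-\frac{1-u}{\Lambda}\Big\},\qquad
g_1(u)=\max\Big\{\frac u\Lambda,\ 1-\Lambda(1-u)\Big\},\qquad
g_\theta=(1-\theta)g_0+\theta g_1 .
$$

**Why the envelopes are attained.** An event with trial probability $u$ has target probability between $g_1(u)$ and $g_0(u)$, because (2) applies both to the event and to its complement. Now $g_0$ and $g_1$ are made of lines with slopes $\Lambda^{-1}$ and $\Lambda$. Composing $F$ with either one multiplies each increment of $F$ by a factor between these two numbers, and that is all (2) asks.

**Lemma 3 (Envelopes).** *Let $F$ be any CDF.*

*(i) Every $G$ admissible for $F$ satisfies $g_1\circ F\le G\le g_0\circ F$.*

*(ii) For every $\theta\in[0,1]$, the function $g_\theta\circ F$ is a CDF admissible for $F$.*

See Appendix A.1 for the proof. Taking means and averaging over the target covariates gives the main result.

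**Theorem 4 (Sharp bounds; Asiaee et al., 2026, Theorem 4).** *Let Assumption 1 hold, let $|Y|\le C$ almost surely in both populations, and let $(P^r,P^o)$ satisfy the outcome-shift model with $\Lambda\ge1$. Set $\mu_a^{o,\pm}(\Lambda)=\mathbb E^o[\mu_a^{o,\pm}(X;\Lambda)]$ and*

$$
\tau^{o,-}(\Lambda)=\mu_{+1}^{o,-}(\Lambda)-\mu_{-1}^{o,+}(\Lambda),\qquad
\tau^{o,+}(\Lambda)=\mu_{+1}^{o,+}(\Lambda)-\mu_{-1}^{o,-}(\Lambda).
$$

*Then*

$$
\mathcal M_a(\Lambda)=[\mu_a^{o,-}(\Lambda),\,\mu_a^{o,+}(\Lambda)],\qquad
\mathcal T(\Lambda)=[\tau^{o,-}(\Lambda),\,\tau^{o,+}(\Lambda)].
$$

*Each point of the last interval is the target ATE of a pair of populations that satisfies the model and reproduces the observed trial law and target covariate law.*

See Appendix A.2 for the proof. Nothing else in this paper is needed for it. In particular, the following result, which is the starting point of the original proof, is now a consequence.

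**Corollary 5 (Threshold form; Asiaee et al., 2026, Lemma 3).** *Let $F$ have bounded support, and let $dG=h\,dF$ have the largest mean among laws admissible for $F$. Put $t=\inf\{y:F(y)\ge\Lambda/(1+\Lambda)\}$. Then, $F$-almost everywhere, $h=\Lambda^{-1}$ below $t$ and $h=\Lambda$ above $t$. For the smallest mean the two values are interchanged and the level is $1/(1+\Lambda)$.*

See Appendix A.3 for the proof.

**Unbounded outcomes.** Theorem 4 remains true if boundedness is replaced by $\mathbb E^o\int|y|\,dF_{a,X}(y)<\infty$ for both arms. Admissible laws satisfy $\int|y|\,dG\le\Lambda\int|y|\,dF_{a,x}$, which supplies all the integrability needed. The proof then goes through with (1) replaced by $m(G)=\int_{\mathbb R}(\mathbf 1\{t\ge0\}-G(t))\,dt$.

## 5. Estimation

### 5.1 The greedy algorithm

Let $y_1\le\dots\le y_n$ be the outcomes in one trial arm, with positive generalization weights $p_j$ summing to one. Asiaee et al. estimate the bounds by optimizing $\sum_j q_jy_j$ subject to

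$$
\Lambda^{-1}p_j\le q_j\le\Lambda p_j,\qquad \textstyle\sum_j q_j=1. \tag{3}
$$

Their algorithm starts from $q_j=p_j/\Lambda$ and fills coordinates to capacity from one end until the total is one. Write $c_0=0$ and $c_j=p_1+\dots+p_j$.

**Corollary 6 (Greedy solution; Asiaee et al., 2026, Theorem 5).** *The maximum under (3) is attained at $q_j=g_1(c_j)-g_1(c_{j-1})$, and the minimum at $q_j=g_0(c_j)-g_0(c_{j-1})$. These are the masses produced by filling from the top and from the bottom, respectively.*

See Appendix A.4 for the proof.

### 5.2 Consistency

Program (3) pools over covariates and then applies $g_1$. The sharp bound applies $g_1$ first and pools afterwards. Since $g_1$ is not affine when $\Lambda>1$, the order matters.

For example, let $X$ be a fair binary covariate in both populations, assign treatment by a fair coin, and use the true generalization weight, which is $1$. In each trial arm let $Y$ be binary, with success probability $0.1$ when $X=0$ and $0.9$ when $X=1$. Take $\Lambda=2$. By Lemma 3, the two conditional means range over $[0.05,0.2]$ and $[0.8,0.95]$. Hence

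$$
\mathcal M_a(2)=[0.425,\,0.575],\qquad \mathcal T(2)=[-0.15,\,0.15].
$$

The proportion of zeros in each arm tends to $1/2$. By Corollary 6, the estimated bounds on each mean tend to $1-g_0(1/2)=1/4$ and $1-g_1(1/2)=3/4$. The estimated ATE interval therefore tends to $[-0.5,\,0.5]$. So the consistency theorem in Section 5.3 of Asiaee et al. does not hold as stated. The reason is that (3) has a single normalization, whereas Definition 2 has one for each $x$.

## 6. Comparison to Alternative Proofs

The original proof needs weak-$\star$ compactness, a description of extreme points, an exchange argument and a separate step for atoms. It also invokes a measurable choice of conditional optimizers.

The quantile argument is shorter. For the upper bound, it takes $t=t(x)$ to be the $\Lambda/(1+\Lambda)$-quantile of $F=F_{a,x}$. It sets $r^\star=\Lambda^{-1}$ below $t$, $r^\star=\Lambda$ above $t$, and

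$$
r^\star(x,t)=\frac{1-\Lambda^{-1}F(t-)-\Lambda\{1-F(t)\}}{F(t)-F(t-)}
$$

when the denominator is positive. Optimality follows by integrating $(r^\star-r)(y-t)\ge0$. The table lists what a complete proof must check on each route.

| Task | Quantile argument | Present proof |
|---|---|---|
| Define the candidate | Quantile, three-case ratio, atom weight | $g_\theta\circ F$ |
| Total mass one | Cases with and without an atom | $g_\theta(0)=0$, $g_\theta(1)=1$ |
| Ratio in $[\Lambda^{-1},\Lambda]$ | Bound the atom weight using the quantile inequalities | Read off the slopes |
| Measurability in $x$ | Check $t(x)$, $F(t(x))$ and $F(t(x)-)$ | $g_\theta$ is continuous; one Radon–Nikodym derivative |
| Optimality | Sign inequality at the quantile | Apply (2) to two half-lines, then (1) |

Earlier envelope proofs share our last row but still construct a threshold optimizer. The one tool we use that an explicit construction avoids is the Radon–Nikodym theorem. It serves only to restate an inequality between measures as a bound on their likelihood ratio, and it plays no part in the optimization.

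## 7. Conclusion and Future Work

The outcome-shift bounds are sharp because the CDF envelopes implied by the model belong to the model. This observation proves the identification theorem for arbitrary bounded outcome laws, and it also yields the threshold optimizers and the greedy algorithm.

**Discussion and future work.** The argument depends on the existence of stochastically largest and smallest admissible laws. Neighborhoods defined by an $f$-divergence generally lack them, so other methods are needed there. For estimation, Section 5.2 indicates that conditional outcome laws should be transformed before they are averaged. The methods of Dorn, Guo and Kallus (2025) and Wang (2026) are natural starting points.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

(i) Applying (2) to $(-\infty,t]$ and to $(t,\infty)$ gives

$$
F/\Lambda\le G\le\Lambda F,\qquad (1-F)/\Lambda\le 1-G\le\Lambda(1-F).
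$$

Together these say that $g_1\circ F\le G\le g_0\circ F$.

(ii) The maps $g_0$ and $g_1$ fix $0$ and $1$ and are continuous and piecewise linear, with slopes in $[\Lambda^{-1},\Lambda]$. The same is then true of $g_\theta$. Hence $G=g_\theta\circ F$ is a CDF, and the right-continuous functions $G-F/\Lambda$ and $\Lambda F-G$ are nondecreasing. Their Stieltjes measures are therefore nonnegative, which is (2). $\blacksquare$

### A.2 Proof of Theorem 4

We drop $\Lambda$ from the notation.

**Step 1 (bounds).** By Lemma 3 and (1), for every $x$,

$$
\mu_a^{o,-}(x)=m(g_0\circ F_{a,x}),\qquad \mu_a^{o,+}(x)=m(g_1\circ F_{a,x}). \tag{4}
$$

Both are bounded, and they are measurable in $x$ by (1) and Fubini's theorem. Any $r_a\in\mathcal R_a$ gives an admissible law at almost every $x$, so averaging over $P^o_X$ yields $\mathcal M_a\subseteq[\mu_a^{o,-},\mu_a^{o,+}]$.

**Step 2 (attainment).** Fix $\theta\in[0,1]$ and let $G_x=g_\theta\circ F_{a,x}$, which is measurable in $x$. By Lemma 3(ii), the joint laws

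$$
\nu(dx,dy)=P^r_X(dx)\,dF_{a,x}(y),\qquad \nu'(dx,dy)=P^r_X(dx)\,dG_x(y)
$$

satisfy $\Lambda^{-1}\nu\le\nu'\le\Lambda\nu$. So $r_a=d\nu'/d\nu$ can be taken in $[\Lambda^{-1},\Lambda]$. Evaluating $\nu'=r_a\nu$ on the sets $B\times(-\infty,t]$, with $B$ measurable and $t$ rational, shows that $r_a(x,\cdot)\,dF_{a,x}=dG_x$ for almost every $x$. Thus $r_a\in\mathcal R_a$. Since $m$ is affine, (4) gives

$$
\mu_a^o(r_a)=(1-\theta)\,\mu_a^{o,-}+\theta\,\mu_a^{o,+}.
$$

Hence $\mathcal M_a=[\mu_a^{o,-},\mu_a^{o,+}]$, and taking differences gives $\mathcal T=[\tau^{o,-},\tau^{o,+}]$.

**Step 3 (sharpness).** Leave the trial unchanged. In the target, draw $X\sim P^o_X$ and then draw $Y(+1)$ and $Y(-1)$ independently from $g_\theta\circ F_{+1,X}$ and $g_{1-\theta}\circ F_{-1,X}$. This pair of populations has the given observed laws and has outcomes in $[-C,C]$. By Step 2 it satisfies the model, and its target ATE is $(1-\theta)\tau^{o,-}+\theta\tau^{o,+}$. As $\theta$ runs over $[0,1]$, this covers the interval. $\blacksquare$

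### A.3 Proof of Corollary 5

By Lemma 3, a maximizer satisfies $G\ge g_1\circ F$ and $m(G)=m(g_1\circ F)$. Formula (1) and right-continuity force $G=g_1\circ F$. The two lines defining $g_1$ meet at $u=\Lambda/(1+\Lambda)$. So $G=F/\Lambda$ on $(-\infty,t)$ and $1-G=\Lambda(1-F)$ on $[t,\infty)$, which gives the stated values of $h$. For a minimizer use $g_0$, whose lines meet at $u=1/(1+\Lambda)$. $\blacksquare$

### A.4 Proof of Corollary 6

Let $\hat F(t)=\sum_jp_j\mathbf 1\{y_j\le t\}$. Each $q$ satisfying (3) defines a law admissible for $\hat F$. The masses $g_1(c_j)-g_1(c_{j-1})$ satisfy (3), by the slope bounds and telescoping, and their CDF is $g_1\circ\hat F$. They are optimal by Lemma 3(i) and (1).

Filling from the top gives the indices above $j$ the total mass

$$
\frac{1-c_j}{\Lambda}+\min\big\{(\Lambda-\Lambda^{-1})(1-c_j),\ 1-\Lambda^{-1}\big\}=1-g_1(c_j),
$$

so it produces these masses. Likewise, filling from the bottom gives the indices up to $j$ the total mass $g_0(c_j)$, and the same argument shows that this choice is a minimizer. $\blacksquare$
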